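# THE SHORTEST AND THE LONGEST RUNS OF THE GENERAL PIVOT METHOD FOR ORIENTED MATROID PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang's general pivot method lets its user reorder the elements and, at some iterations, choose the pivot. We ask how short a run can be made by these choices. Let $\delta$ be the distance from the initial base to a nearest terminal base. For every oriented matroid program that has an optimal base, some run has at most $\delta(\delta+1)$ pivots, and some run has exactly $\delta$ if the program is nondegenerate. For programs with an optimal base, reordering alone already gives $O(\delta^3)$ pivots. For programs on $n$ elements without an optimal base we obtain $n^{O(\log n)}$ pivots, and exactly $\delta$ when the objective is constant. In the opposite direction, we construct linear programs of every size, with $\delta=1$, on which a run visits all the bases.

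## § 1. Introduction

The criss-cross algorithm of Terlaky and Wang [10, 11] has a fixed pivot rule, and it can take exponentially many pivots [9]. The general method of Wang [12] relaxes that rule in two ways. The elements may be reordered after each pivot, a freedom also studied by Fukuda and Matsui [6], and the second element of a pivot may often be chosen at will. A binary counter limits these choices and bounds every run by $2^n$ pivots. In this paper we ask what the choices are worth: does the counter ever force a long run, or is a short one always available?

We show that a polynomial run is available whenever the program has an optimal base, with no assumption of linearity or nondegeneracy. For the remaining programs we prove only a quasi-polynomial bound in general. These are existence results. The choices depend on the solutions of subprograms, so no fast algorithm is claimed.

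Let $M$ and $M^*$ be dual oriented matroids on $E=E'\cup\{b,b^*\}$, with $n=|E'|$. Compositions of signed circuits of $M$ are called vectors, and those of $M^*$ covectors. We use their standard properties of orthogonality, elimination and conformal decomposition [1, 2]. The symbol $\operatorname{supp}$ denotes the support within $E'$.

A vector $x$ is *feasible* if $x_b=+$ and $x\ge0$ on $E'$. A covector $y$ is *feasible* if $y_{b^*}=+$ and $y\ge0$ on $E'$. A covector $w$ is a *certificate* if $w_b=+$, $w_{b^*}=0$ and $w\ge0$ on $E'$. By the Farkas property, a certificate exists if and only if no feasible vector does. The program is *solvable* if it has both a feasible vector and a feasible covector. Every statement has a dual, obtained by interchanging $M$ with $M^*$ and $b$ with $b^*$.

Short pivot sequences have been studied for linear programs. Fukuda, Lüthi and Namiki [5] proved that $\delta$ admissible pivots suffice in the solvable nondegenerate case. Fukuda and Terlaky [7] obtained a linear number of admissible pivots without nondegeneracy, and our way of moving a target solution by elimination is in the spirit of their work. Those sequences are not required to obey any finite pivot rule.

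The closest result is that of Forsgren and Wang [3], who decompose an optimal basis of a linear program into a nested sequence of optimal bases of subproblems. For nondegenerate linear programs, the value $\delta$ in Theorem 1(a) is essentially contained in that decomposition, and we claim no novelty for this case. Two further difficulties arise here. An oriented matroid has no objective values to compare. Moreover, under degeneracy a subproblem may stop at an unintended optimal base, which the method cannot leave merely because we wish it to.

As for long runs, Fukuda and Kaluzny [4] showed that the criss-cross algorithm can take $\Omega(n^d)$ pivots in fixed dimension $d$. For the general method we find the exact maximum.

## § 2. Algorithm

By a *base* we mean a set $B\subseteq E'$ such that $B\cup\{b^*\}$ is a base of $M$. As in [12], an initial base is given. Put $d(B,B')=|B\setminus B'|$.

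Let $x(B)$ be the fundamental circuit of $b$, and $y(B)$ the fundamental cocircuit of $b^*$. For $e\in E'$, let $z(e,B)$ be the fundamental cocircuit of $e$ if $e\in B$, and its fundamental circuit otherwise. Each is signed so that its defining element is positive.

An element $e\in E'$ is *violated* if $x(B)_e=-$ or $y(B)_e=-$. Its *partners* are the elements of $E'$ on which $z(e,B)$ is negative. Exchanging $e$ with a partner is an *admissible* pivot. A base is *optimal* if nothing is violated, and *terminal* if it is optimal or some violated element has no partner. If a violated basic element $e$ has no partner, then $z(e,B)$ is a certificate, and dually. Hence all terminal bases of a solvable program are optimal.

The method of [12] can be stated as follows.

**Step 0:** Choose an ordering of $E'$, and set $L:=\varnothing$.

**Step 1:** If nothing is violated, stop. Otherwise let $k$ be the first violated element. If $k$ has no partner, stop.

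**Step 2:** Let $f$ be either (i) the first partner of $k$, or (ii) any element that precedes $k$ and has $z(k,B)_f\ne0$.

**Step 3:** Set $B:=B\triangle\{k,f\}$. Let $t$ be the later of $k$ and $f$. Put $t$ into $L$, and remove from $L$ all elements that precede $t$.

**Step 4:** Permute the elements outside $L$ in any way that moves none of them across a member of $L$. Go to Step 1.

Wang's formulation skips the members of $L$ in its searches. His Lemma 3 shows that this makes no difference:

**(W)** *The first violated element is never in $L$. Its first partner, if it comes after it, is not in $L$ either.*

The method is finite [12], so a program is solvable exactly when it has an optimal base. A complete execution is called a *run*, and its *length* is its number of pivots. A *least-index run* uses only choice (i), so it is the criss-cross algorithm with reordering.

The *distance* $\delta$ of a program is the least value of $d(B,B^\circ)$, where $B$ is the initial base and $B^\circ$ is terminal. No run is shorter than $\delta$, and $\delta\le\min(|B|,n-|B|)$. A program is *nondegenerate* if every base $B$ has $\operatorname{supp}x(B)=B$ and $\operatorname{supp}y(B)=E'\setminus B$. Put $h(\delta)=\max(0,2\delta-1)$.

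**Theorem 1.** *Let the program be solvable, with any initial base.*

(a) *There is a run of at most $\delta(\delta+1)$ pivots, all admissible. If the program is nondegenerate, there is such a run of length $\delta$.*

(b) *There is a least-index run of length at most $36\delta^3$. If the program is nondegenerate, there is one of length at most $h(\delta)$.*

**Theorem 2.** *If the program is not solvable and $1\le n\le2^\ell$, then from any initial base there is a least-index run that visits at most $2^{\ell(\ell-1)/2}$ bases.*

The proofs assemble runs from runs of minors, following the recursive viewpoint of Bland [2]. For $A\subseteq E'$, the *subprogram* $(A,B)$ is obtained by contracting $B\setminus A$ and deleting $E'\setminus(A\cup B)$. We identify its bases with the bases that agree with $B$ outside $A$, and it starts at $B$. Its fundamental circuits and cocircuits are restrictions of the original ones. Its vectors are the restrictions of vectors that vanish on the deleted elements, and dually for its covectors.

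Let a run $R$ of $(A,B)$ end at $B_1$. If it stops because nothing in $A$ is violated, its *obstacles* are the violated elements of $E'$. If it stops at a violated element $k$ with no partner in $A$, its *obstacles* are the partners of $k$. We allow $A=\varnothing$, with the empty run.

**Lemma 1.** *Let $A\subseteq A'\subseteq E'$, and suppose that $A'$ contains no obstacle of $R$.*

(1) *$R$ is also a run of $(A',B)$, with $A'\setminus A$ placed after $A$ in any order.*

(2) *Let $e$ be an obstacle. If $R$ stops at a violated element $k$, put $f=k$. Otherwise assume that $e$ has a partner in $A'$, and let $f\in A'$ satisfy $z(e,B_1)_f\neq0$. Then $R$, the exchange of $e$ and $f$, and any run of $(A',B_1\triangle\{e,f\})$ together form a run of $(A'+e,B)$. The middle pivot uses choice (i) in the first case, and also in the second case if $f$ is the first partner of $e$.*

*Proof* Elements placed after $A$ affect no step of $R$ before it stops. They do not affect the stop either unless they are obstacles. This proves (1).

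For (2), place $e$ after $A'$. At the end of $R$ the stated pivot is permitted by Step 2. It gives $L=\{e\}$, so Step 4 permits every ordering of $A'$, and the second run can be carried out. When that run stops, $e$ is still in $L$. By (W), $e$ is not an obstacle. ∎

## § 3. Proofs

We first record three consequences of the axioms.

**(F1)** *If $x$ is a feasible vector, every violated basic element has a partner in $\operatorname{supp}x$.*

Indeed, its fundamental cocircuit is positive at $b$, zero at $b^*$, and orthogonal to $x$.

**(F2)** *Let $u,v$ be two vectors or two covectors, with $u_b=+$ and $v_b\ge0$. Suppose that $u\ge0$ on $E'$ and that $v$ is negative somewhere on $E'$. Then there is $u'$ of the same kind with $u'_b=+$ and $u'\ge0$ on $E'$, which vanishes wherever both $u$ and $v$ do, and which also vanishes at some $f\in E'$ with $v_f=-$.*

Take $f\in E'$ with $v_f=-$. If $u_f=0$, use $u$. Otherwise eliminate $f$ between $u$ and $v$. The result is positive at $b$, and its negative set in $E'$ is a proper subset of that of $v$. If this set is nonempty, repeat with the result in place of $v$.

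**(F3)** *Let $x,y$ and $x',y'$ be the pairs $x(B),y(B)$ of two bases. If all products $x_ey'_e$ and $x'_ey_e$ with $e\in E'$ are nonnegative, then they are all zero.*

Eliminate $b$ between $x$ and $-x'$ to get a vector $u$ that agrees with $x$ where $x'$ vanishes, and with $-x'$ where $x$ vanishes. On $E'$ we have $u_ey'_e=x_ey'_e\ge0$ and $u_ey_e=-x'_ey_e\le0$. Orthogonality to $y'$ gives $u_{b^*}\le0$, and orthogonality to $y$ gives $u_{b^*}\ge0$. So $u_{b^*}=0$, and all the products vanish.

Three inductive steps below have the same shape, so we do their counting once. A *splitting* consists of three parts:

- a run of a subprogram of distance $a$, which is empty if $a=0$, and which ends at a base $B_1$ with $a\le d(B,B_1)<\delta$ and with a single obstacle $e$;
- a pivot on $e$;
- a run of the resulting subprogram on $E'-e$.

By Lemma 1 these form a run. Call the pivot *good* if the last subprogram has distance at most $\delta-a-1$. A good pivot preserves the bounds $G(\delta)=\delta$ and $G(\delta)=\delta(\delta+1)$, because
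$$G(a)+1+G(\delta-a-1)\le G(\delta).$$

For least-index runs we need the following instead.

**(S)** *The least-index pivot leaves distance at most $\delta-a$, and it can be made good when $a=0$.*

This preserves the bounds $H=h$ and $H(\delta)=36\delta^3$, because
$$1+H(\delta-1)\le H(\delta),\qquad H(a)+1+H(\delta-a)\le H(\delta)\quad(0<a<\delta).$$
Suppose the obstacle $e$ is the only violated element and has a partner that gives a good pivot. Then (S) holds automatically. Two different partners give adjacent bases, and for $a=0$ we may use Lemma 1 with $A=\varnothing$ and put the good partner first.

A program is *flat* if $y(B)$ vanishes on $E'$. This does not depend on $B$, and in the linear case it means that the objective is constant. In a flat program no nonbasic element is ever violated. The following lemma settles flat programs, however degenerate, and is our main tool against degeneracy.

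**Lemma 2.** *A flat program, solvable or not, has a run of $\delta$ admissible pivots and a least-index run of length at most $h(\delta)$.*

*Proof* According as the program has a feasible vector or not,
$$\delta=\min_x|\operatorname{supp}x\setminus B|\qquad\text{or}\qquad\delta=\min_w|\operatorname{supp}w\cap B|-1,\tag{1}$$
where $x$ ranges over feasible vectors and $w$ over certificates. A nearest terminal base supplies an $x$ or $w$ that proves "$\ge$".

For "$\le$", work in $M/b^*$. By conformal decomposition we may take $x$ to be a circuit and $w$ a cocircuit. Extending $\operatorname{supp}x$ by elements of $B$ gives an optimal base. For $w$, orthogonality to $x(B)$ gives an element $k\in\operatorname{supp}w\cap B$. Extend $\operatorname{supp}w-k+b$ to a cobase by elements outside $B$. Its complement is a terminal base at the stated distance.

We now use induction on $n$. If $\delta=0$, a suitable ordering stops the method at once. Let $\delta\ge1$.

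*Case 1: a feasible vector exists.* Let $X=\operatorname{supp}x\setminus B$ attain (1). The subprogram on $B\cup X$ is solvable and has distance $\delta$, and its runs have no obstacles. So we may assume $E'=B\cup X$. Every feasible vector is then positive on all of $X$.

Fix $j\in X$. Consider the auxiliary program on $M/b^*$ whose objective element is $j$ with reversed orientation; informally, it minimizes $x_j$. It has a base, namely any optimal base of the given program, and it has a feasible vector. By (F2), no vector $v$ has $v_b\ge0$, $v_j=-$ and $v\ge0$ on $E'-j$. It follows that a terminal base of the auxiliary program is optimal, and that the corresponding base $B^\circ\ni j$ has $x(B^\circ)$ feasible. Hence $B^\circ\setminus B=X$.

The covector $w=-z(j,B^\circ)$ is nonnegative on $E'-j$ by auxiliary optimality. Orthogonality to $x(B^\circ)$ gives $w_b=+$, and $w$ vanishes on $B\cap B^\circ$. So $w$ restricts to a certificate of the subprogram $(A,B)$, where $A=(B\triangle B^\circ)-j$.

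Run this subprogram by induction, and let $a$ be its distance. The run stops at a base $B_1$ and a violated basic element $k$ with no partner in $A$. Since $j$ is the only nonbasic element outside $A$, it is the only obstacle, by (F1). We have $d(B,B_1)<\delta$ and $d(B_1,B^\circ)=\delta-d(B,B_1)$.

Exchanging $k$ and $j$ lowers the distance to $B^\circ$ by one if $k\in B$, and leaves it unchanged otherwise. This proves (S). If the first run has exactly $a$ pivots, then $d(B,B_1)=a$, and we claim that $k\in B$. Otherwise the support of $z(k,B_1)$ would meet $B$ only inside $B\setminus B_1$, and (1) for the subprogram would give $a\le a-1$. So the pivot is good.

*Case 2: a certificate exists.* Let $Y=\operatorname{supp}w\cap B$ attain (1). The subprogram on $E'\setminus(B\setminus Y)$ has a certificate and has distance $\delta$. Its runs have no obstacles, since basic elements have only nonbasic partners. So we may assume $B=Y$. Then $|B|=\delta+1$, and every certificate is positive on all of $B$.

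Fix $e\in B$, and take $e$ as the objective element of an auxiliary program on $M/b^*$. This program has a feasible vector because no certificate vanishes at $e$, and any certificate is a feasible covector for it. Hence there is a base $B^\circ\ni e$ with $x(B^\circ)\ge0$ on $E'-e$ and $z(e,B^\circ)\ge0$ on $E'$. Necessarily $x(B^\circ)_e=-$. So $w^\circ=z(e,B^\circ)$ is a certificate, and therefore $B\cap B^\circ=\{e\}$.

The subprogram on $B\triangle B^\circ$ is solvable, with distance $a\le\delta$. Run it by induction to a base $B_1$. Then $e$ is the only violated element. If $e$ has no partner, we are done.

Otherwise $B_1\ne B^\circ$, so $d(B,B_1)<\delta$. Apply (F2) to $w^\circ$ and $z(e,B_1)$. We get a certificate $w'$ that vanishes at a partner $f$ of $e$ and satisfies
$$\operatorname{supp}w'\cap B_1\subseteq\operatorname{supp}w^\circ\cap B_1=B\cap B_1 .$$
After $e$ and $f$ are exchanged, $w'$ has at most $\delta-d(B,B_1)$ basic elements in its support. By (1) the pivot is good. ∎

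The next lemma completes a run that has solved a subprogram at an unintended base.

**Lemma 3.** *Let a run of $(A,B)$ end at $B_1$ with nothing in $A$ violated. Let $B_1\subseteq P\subseteq E'$ and $p=|P\setminus B_1|$. Suppose that $y=y(B_1)$ vanishes on $P$, and that some feasible vector has its support in $P$.*

*Then the run can be continued to a run of $(A^+,B)$, for some $A^+\supseteq A$, whose last base $B^+$ has $x(B^+)$ feasible, $y(B^+)=y$, and nothing in $A^+$ violated. This can be done in either of two ways:*

(1) *with at most $p(p+1)/2$ further admissible pivots, and $B^+\subseteq P$;*

(2) *with at most $4p^3$ further least-index pivots, and $|B^+\setminus P|\le1$.*

*Proof* Suppose that $x(B_1)$ is not feasible. By (F2), there are a violated basic element $e$ and a feasible vector $x'$ supported in $P-e$. By (F1), $e$ has a partner $f$ in $N=P\setminus B_1$; in particular $p\ge1$. Nothing in $A'=A\cup N$ is violated.

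Exchange $e$ with a partner in $N$, and call the new base $B_2$. Every base contained in $P$ has the same covector $y$. So the subprogram $(A'\cap P,B_2)$ is flat. It has $p-1$ nonbasic elements, and $x'$ restricts to a feasible vector of it. Solve it by Lemma 2.

The elements of $A'\setminus P$ stay nonbasic and are not violated, so this is also a run of $(A',B_2)$. By Lemma 1 we now have a run of $(A'+e,B)$ that satisfies the hypotheses with $P-e$ and $p-1$. Call all this a *stage*. A stage takes at most $p$ pivots, and (1) follows.

For (2), call a run *tidy* if the nonbasic elements of $P$ all lie in $A$ and precede all other nonbasic elements in its final ordering. If the first partner of $e$ lies in $P$, the stage can be made with at most $1+h(p-1)\le2p-1$ least-index pivots. It leaves a tidy run, because $A'\cap P$ was placed first. After a tidy run the first partner always lies in $P$. So, once it does, at most $p^2$ pivots finish the work.

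Suppose now that the first partner $u$ of $e$ is outside $P$. It precedes $f$, so $u\in A$ and $y_u\ge0$. If $y_u=0$, add $u$ to $P$ and finish in at most $(p+1)^2$ pivots.

If $y_u=+$, the pivot leads to $B_2=B_1-e+u$. The circuit $z(f,B_2)$ is orthogonal to $z(e,B_1)$, so it is negative at $u$. It is also orthogonal to $y$, so it is positive at $b^*$. Thus $f$ is violated at $B_2$, and $u$ is a partner of $f$.

Begin a run of $(A',B_2)$ with the ordering $f,\ N-f,\ u$. Its first pivot exchanges $f$ and $u$ and reaches $B_1-e+f$, where nothing in $N+u$ is violated. This is a tidy run of $(N+u,B_2)$ inside the program $(A',B_2)$, with respect to the set $P\cap A'$. At most $(p-1)^2$ more pivots therefore complete a run of $(A',B_2)$. It ends at a base contained in $P-e$, with nothing in $A'$ violated.

By Lemma 1 the hypotheses again hold with $P-e$ and $p-1$. So the total number $W(p)$ of pivots satisfies $W(0)=0$ and
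$$W(p)\le\max\{(p+1)^2,\ 2+(p-1)^2+W(p-1)\},$$
whence $W(p)\le4p^3$. At most one element is ever added to $P$. ∎

The last lemma lets the induction stay among solvable programs without comparing objective values.

**Lemma 4.** *Suppose that $n\ge1$ and that $B^\circ=E'\setminus B$ is an optimal base. Then $(E'-e,B)$ is solvable for some $e\in E'$.*

*Proof* Suppose not. For $j\in B^\circ$, the subprogram $(E'-j,B)$ deletes $j$ and retains the feasible covector $y(B^\circ)$. So it has no feasible vector. Hence every feasible vector is positive on all of $B^\circ$.

Let $i\in B$. If the circuit $z(i,B^\circ)$ were negative somewhere on $B^\circ$, then (F2), applied to $x(B^\circ)$ and this circuit, would give a feasible vector vanishing somewhere on $B^\circ$. So $z(i,B^\circ)_j\ge0$ for all $i\in B$ and $j\in B^\circ$. Dually, $z(j,B^\circ)_i\ge0$.

By orthogonality these two signs are opposite, so both are zero. Then no exchange is possible at $B^\circ$, although $B$ is a second base. This is a contradiction. ∎

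*Proof of Theorem 1* We use induction on $n$, noting that subprograms inherit nondegeneracy. Let $\delta\ge1$, let $B^\circ$ be a nearest optimal base, and put $x^\circ=x(B^\circ)$, $y^\circ=y(B^\circ)$ and $\Delta=B\triangle B^\circ$.

*Case 1: $\Delta=E'$.* Every other base is nearer to $B$, so $B^\circ$ is the only optimal base. Choose $e$ by Lemma 4, and run $(E'-e,B)$ by induction to a base $B_1$. Since $B_1$ and $B^\circ$ differ at $e$, the base $B_1$ is not optimal, and $e$ is its only violated element.

By (F1) or its dual, $e$ has a partner in $B_1\triangle B^\circ$. This pivot lowers $d(B_1,B^\circ)=\delta-d(B,B_1)$ by one, so it is good. The counting for splittings gives all four bounds.

*Case 2: $\Delta\ne E'$.* The subprogram $(\Delta,B)$ is solvable. Let $a$ be its distance, and run it by induction to a base $B_1$. Put
$$q=d(B_1,B^\circ)=\delta-d(B,B_1)\le\delta-a .$$
The bases $B_1$ and $B^\circ$ differ only inside $\Delta$, where nothing is violated at either of them. So (F3) applies: $y(B_1)$ vanishes on $\operatorname{supp}x^\circ$, and $x(B_1)$ vanishes on $\operatorname{supp}y^\circ$. In a nondegenerate program this forces $q=0$, and if $q=0$ we are done.

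Let $q\ge1$. Apply Lemma 3 with $P=B_1\cup\operatorname{supp}x^\circ$, for which $p\le q$. We reach a base $B^+$ with $x(B^+)$ feasible and $y(B^+)=y(B_1)$. By (F3) again, $x(B^+)$ vanishes on $\operatorname{supp}y^\circ$.

The dual of Lemma 3 therefore applies to the set $(E'\setminus B^+)\cup\operatorname{supp}y^\circ$, with parameter $|\operatorname{supp}y^\circ\cap B^+|$. Since $\operatorname{supp}y^\circ\cap P\subseteq B_1\setminus B^\circ$, this parameter is at most $q$ in version (1) and at most $q+1$ in version (2). The dual lemma keeps $x(B^+)$ and makes $y$ feasible, so it ends at an optimal base. By Lemma 1 we have a run of the whole program.

In (a) its length is at most $a(a+1)+q(q+1)\le\delta(\delta+1)$. In (b) it is at most
$$36a^3+4q^3+4(q+1)^3\le36(a^3+q^3)\le36\delta^3 .\qquad∎$$

*Proof of Theorem 2* By duality we may assume that a certificate exists. We prove, by induction on $\ell$, that the run can moreover be made to stop at a violated *basic* element. If $n=1$, the only element is basic and violated, and the method stops at once.

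Let $n\geq 2$. Choose a certificate $w$ that is a cocircuit of $M/b^*$, and put $Y=\operatorname{supp}w\cap B$. Then $|Y|\le|B|$ and $|Y|\le n+1-|B|$, so $|Y|\le2^{\ell-1}$.

We maintain a set $A\supseteq Y$ and a run of $(A,B)$ whose last base $B'$ has three properties:

- $A\setminus Y\subseteq B'$;
- the run stops at a violated basic element $k\in Y$;
- some certificate $w$ of the whole program vanishes on $B'\setminus Y$.

The induction hypothesis for $(Y,B)$ provides this with $A=Y$.

If $k$ has no partner, we are done. Otherwise apply (F2) to $w$ and $z(k,B')$. We get a certificate that vanishes on $B'\setminus Y$ and at some partner $e$ of $k$. With $B''=B'-k+e$, it restricts to a certificate of $(Y,B'')$.

By induction this subprogram has a run that stops at a basic element. All elements of $A\setminus Y$ are basic, so they are not obstacles, and this is also a run of $(A,B'')$. Lemma 1 joins it to the earlier run by a least-index pivot. The three properties now hold for $A+e$.

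Each round lowers the number of basic elements of $Y$ by one, and that number stays positive. So there are at most $2^{\ell-1}$ runs on $Y$. Each visits at most $2^{(\ell-1)(\ell-2)/2}$ bases, which gives the bound. ∎

## § 4. Example

The same freedom can also be used as badly as possible. No base is repeated in a run [12, Lemma 1], so the length below is the exact maximum for programs of the given size. The recursion is that of the revolving-door listing of combinations [8].

**Theorem 3.** *For all $m,d\ge1$ there is a flat, solvable linear program with $m$ basic and $d$ nonbasic elements, and an initial base with $\delta=1$, from which some run visits all $\binom{m+d}{m}$ bases. This run may use choice (ii) with pivots that are not admissible.*

*Proof* Let $C$ be any $m\times(d+1)$ matrix all of whose minors are positive, for instance $C_{ik}=1/(i+k)$. Label its rows $s_1,\dots,s_m$ and its columns $t_0,\dots,t_d$, where $t_{\lfloor d/2\rfloor}=b$. Take the zero objective and the equations
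$$x_{s_i}=\sum_{k=0}^dC_{ik}\,x_{t_k}\qquad(1\le i\le m).$$
Every feasible vector is positive at all the $s_i$. So $B^\circ=\{s_1,\dots,s_m\}$ is the only terminal base. Start from $B=B^\circ-s_1+t_d$.

We use induction on $m+d$, for all such matrices $C$, and apply Lemma 1 with $e=t_d$. Put $B_1=B^\circ-s_m+t_d$.

First consider $(E'-t_d,B)$. If $m=1$, its only base is $B=B_1$. If $m\ge2$, solve the last equation for $x_{t_d}$ and substitute it in the others. The subprogram is then given by the $(m-1)\times(d+1)$ matrix
$$C'_{ik}=C_{ik}-\frac{C_{id}C_{mk}}{C_{md}}\quad(k<d),\qquad C'_{id}=\frac{C_{id}}{C_{md}},$$
whose last column is labelled $s_m$.

A minor of $C'$ that uses the last column equals the same minor of $C$ divided by $C_{md}$. Any other minor equals the minor of $C$ with row $m$ and column $d$ adjoined, divided by $C_{md}$. So the subprogram and its initial base have the stated form, with parameters $m-1$ and $d$. In both cases it has a run through $\binom{m+d-1}{m-1}$ bases that ends at $B_1$.

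At $B_1$ we have
$$C_{md}\,x_{t_d}=x_{s_m}-\sum_{k<d}C_{mk}\,x_{t_k}.$$
So $t_d$ is violated, $s_m$ is a partner of it, and it can be exchanged with any nonbasic element. If $d=1$, exchange it with $s_m$. This reaches $B^\circ$, the one remaining base.

If $d\ge2$, then $t_0\ne b$. Exchange $t_d$ with $t_0$ to reach $B_2=B^\circ-s_m+t_0$. The subprogram $(E'-t_d,B_2)$ is given by $C$ without its last column. Reverse the order of both its rows and its columns, which leaves all minors positive. Now $s_m$ labels the first row and $t_0$ the last column, and $b$ has $d-1-\lfloor d/2\rfloor=\lfloor(d-1)/2\rfloor$ columns before it. This is the stated form with parameters $m$ and $d-1$, so there is a run through $\binom{m+d-1}{m}$ bases.

The bases of the first run contain $t_d$, and those of the second do not. Lemma 1 joins them into one run through $\binom{m+d}{m}$ bases. ∎

By Lemma 2, the same program and initial base also have a run of a single pivot.

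Two questions remain. We do not know whether the bound of Theorem 2 can be made polynomial. Nor do we know whether a degenerate solvable program can ever require more than $\delta$ pivots.
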